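\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{How slowly must delayed pulse coupled oscillators adjust their frequencies?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nishimura's phase-frequency pulse coupled oscillators synchronize in the limit of infinitely slow frequency adjustment. We ask how the required slowness grows with the network. We consider connected undirected graphs with a small common delay, neighbors that start within one delay of each other, and frequency response curves obeying linear bounds. If the curve is one-sided, as in the original model, the required slowness does not grow at all. An explicit gain, independent of the graph, gives exact synchrony whenever the initial frequencies are below twice the target and exceed it by a fixed margin, and the error never more than triples. If the curve instead crosses zero with nonzero slope, then at small gain $\epsilon$, on every graph of diameter $D$, a small detuning of any one oscillator is amplified exponentially in $\epsilon D$, although synchrony is locally exponentially stable when $\epsilon D$ is small. No curve that is monotone near this zero both keeps errors small, uniformly over graphs and small gains, and makes synchrony attract a full neighborhood.
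\end{abstract}

\maketitle

Pulse coupled oscillators (PCOs) coordinate through signals that carry nothing but their timing. This economy has made them a standard model of biological rhythms \cite{MS} and a basis for sensor network protocols \cite{HS}. For identical oscillators, suitable phase resetting copes with delays and irregular topology \cite{NF,Kling}, and on trees without delay it can synchronize in time linear in the diameter \cite{Lyu}.

Unequal frequencies call for a second feedback loop. Such loops have been analyzed for continuously coupled oscillators \cite{Mallada}, for clocks that exchange time stamps \cite{PI,He}, and for PCOs that convey frequencies by packets or additional pulses \cite{Yan}. Nishimura \cite{N} introduced a system that tolerates delay and needs just one pulse per cycle: each oscillator corrects its phase and frequency from the first pulse it hears. His convergence argument, to our knowledge the only one for this system, treats a fixed graph as the frequency gain $\epsilon$ tends to zero, so that phases lock before frequencies move. It supplies no usable value of $\epsilon$, though his simulations suggest that $\epsilon$ need not be small.

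One might expect the usable gain to vanish on large networks. Phase locking must cross the graph, and it does so along trees in which every oscillator tracks its parent. Chains of tracking loops are known to amplify disturbances in repeater lines \cite{TV}, sensor networks \cite{LSW} and vehicle platoons \cite{Seiler,FS}, and higher order consensus with fixed gains can lose stability as a network grows \cite{Tegling}.

In this paper we find that the answer turns on an inconspicuous feature of the model: its frequency response ignores pulses that arrive slightly early. With this feature, one gain works on all connected undirected graphs. If early pulses instead cause a proportional speed-up, bounded amplification requires a gain of order at most the inverse diameter. This restriction holds on every graph and for the full nonlinear dynamics, in which the trees rearrange themselves.

In particular, we first derive exact equations for a round of firing at nonzero gain. An inequality for pairs of oscillators then prevents frequencies from falling below their target, and this replaces the separation of time scales. From it we obtain convergence and a relaxation time. Next, we prove the amplification bound and show that the inverse diameter is the correct scale. Finally, we describe what ignoring early pulses costs.

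Following \cite{N}, consider a finite connected undirected graph with at least two vertices, adjacency $i\sim j$, distance $d(i,j)$ and diameter $D$. The phase $\phi_i$ increases at speed $\omega_i$. On reaching $1$ it resets to $0$, and a pulse reaches each neighbor after a delay $\tau$. An oscillator that processes a pulse at phase $\phi$ multiplies its speed by $1+\epsilon g(\phi)$ and ignores all other pulses for a quiescent period $q$. If $\phi<B$ its phase becomes $(1-\alpha)\phi$; otherwise it is \emph{excited} and fires at once. A pulse coinciding with a spontaneous firing is processed at phase $0$. We assume
\[
\tfrac12<\alpha<1,\qquad 0<4\tau\le B\le\tfrac12-2\tau,\qquad 2\tau<q\le\tfrac12,\qquad 0<\epsilon\le\tfrac{1-\alpha}{4}.
\]
The conditions $B\ge4\tau$ and $q\le\frac12$ are not stated in \cite{N}; they guarantee the rounds of firing used there.

Throughout, the frequency response curve $g$ is continuous on $[0,B)$, nonnegative on $[0,\tau]$ and negative on $(\tau,B)$, with
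\begin{equation}
|g(\phi)|\le|\phi-\tau|\quad(\phi<B),\qquad 0\le g(\phi)\le1-\phi\quad(\phi\ge B).
\label{g}
\end{equation}
Other constants in these bounds can be absorbed into $\epsilon$. We call $g$ \emph{one-sided} if it vanishes on $[0,\tau]$. This is the shape used in \cite{N}, except that we impose continuity and Eq.~(\ref{g}). In particular we take $g(\tau)=0$, without which synchrony at unit speed is not a solution at any fixed gain.

Let $t_i^n$ be the firing times of $i$, beginning with a spontaneous firing at $t_i^0$. We always start in the \emph{cascading region} of \cite{N}, where $|t_i^0-t_j^0|\le\tau$ for $i\sim j$. Define the lag $\Delta_i^n=t_i^n-\min_{j\sim i}t_j^n$, and let $u_i^n$ be the detuning $1-1/\omega_i$ just before $i$ hears round $n$. We measure errors by
\[
U_n=\max_i|u_i^n|,\qquad S_n=\max_{i,j}|t_i^n-t_j^n|,\qquad E_n=\max\Big\{U_n,\ \max_{i\sim j}|t_i^n-t_j^n|\Big\}.
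\]
Thus $E_n\to0$ means convergence to exact synchrony at unit speed.

First, consider a single oscillator $i$ with $|\Delta_i^n|\le\tau$ and $\omega_i<2$ that processes only the first pulse of round $n$. If it fired spontaneously, this pulse finds it at phase $\phi=\omega_i(\tau-\Delta_i^n)<B$. Hence $\tau-\phi=\omega_i(\Delta_i^n-\tau u_i^n)$, and
\begin{equation}
u_i^{n+1}=u_i^n+\kappa_i^n(\Delta_i^n-\tau u_i^n),\qquad
\kappa_i^n=\frac{\epsilon g(\phi)}{(\tau-\phi)(1+\epsilon g(\phi))}\in[0,\tfrac43\epsilon].
\label{u}
\end{equation}
The value of $\kappa_i^n$ at $\phi=\tau$ is immaterial. The remaining phase $1-(1-\alpha)\phi$ is covered at the new speed, so $i$ is scheduled to fire at $t_i^*=t_i^n+1+\alpha\tau-y_i^n$, where
\begin{equation}
y_i^n=\alpha\Delta_i^n+c_i^n,\qquad c_i^n=\lambda u_i^n+(1-\lambda)u_i^{n+1},\qquad \lambda=(1-\alpha)\phi .
\label{y}
\end{equation}
If instead the pulse excited $i$, then $\Delta_i^n=\tau$, $u_i^{n+1}\ge u_i^n$, and Eq.~(\ref{y}) holds with $\lambda=0$.

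For as long as all speeds lie in $[1-4\tau,2)$, this description repeats from round to round, with
\begin{equation}
t_i^{n+1}=\min_k\{t_k^*+\tau d(i,k)\}.
\label{t}
\end{equation}
Indeed, if round $n$ is in the cascading region, its pulses reach $i$ during $[t_i^n,t_i^n+2\tau]$, so only the first is processed. Every subsequent firing is scheduled or descends from a scheduled firing through excitations. It therefore occurs no earlier than the right side of Eq.~(\ref{t}), which exceeds $t_i^n+\frac12$ because $t_k^*>t_k^n+\frac12$. The first pulse of the next round thus arrives more than $\frac12$ after the last processed pulse. It is processed, and $i$ has either fired already or has phase at least $(1-4\tau)/2\ge B$. This proves Eq.~(\ref{t}), which puts round $n+1$ in the cascading region.

It is convenient to work with the advance $h_i^n=n(1+\alpha\tau)-t_i^n$ and its increment $w_i^n=h_i^{n+1}-h_i^n$. Put $W_n=\max_iy_i^n$ and $M_n=\max_ic_i^n$. Then
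\begin{gather}
h_i^n+y_i^n=(1-\alpha)h_i^n+\alpha\max_{j\sim i}h_j^n+c_i^n,\qquad y_i^n\le w_i^n\le W_n,\label{h}\\
\Delta_i^{n+1}-\Delta_i^n\le\max_{j\sim i}w_j^n-w_i^n,\label{lag}
\end{gather}
and $w_i^n=y_i^n$ unless $i$ is excited in round $n+1$. By Eqs.~(\ref{t}) and (\ref{h}), the largest advance grows by at most $M_n$ in round $n$. Consequently
\begin{equation}
\sum_{k=n}^{n+m-1}y_i^k\le h_i^{n+m}-h_i^n\le S_n+\sum_{k=n}^{n+m-1}M_k .
\label{budget}
\end{equation}

Now consider a pair $i\sim j$. Since the edge is undirected, $\Delta_i^n+\Delta_j^n\ge0$, and so $y_i^n+y_j^n\ge c_i^n+c_j^n$. This is essentially the bound on pair periods in \cite{N}. Take $j$ to be the earliest neighbor of $i$ in round $n$, and suppose $i$ is not excited in round $n+1$. Then $\Delta_i^{n+1}\ge\Delta_i^n+y_j^n-y_i^n$, which gives
\begin{equation}
\alpha\Delta_i^{n+1}\ge(1-\alpha)(y_i^n+y_j^n)+(2\alpha-1)y_j^n-c_i^n
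\ge-\alpha c_i^n+(1-\alpha)c_j^n+(2\alpha-1)y_j^n .
\label{pair}
\end{equation}
When $c_j^n$ and $y_j^n$ are nonnegative, $i$ can therefore lead its neighbors by no more than its own detuning $c_i^n$. An oscillator that is nearly at unit speed is never told to slow down by much.

To make this quantitative, suppose the initial speeds lie in $[1,2)$ and that for some $K\ge0$,
\begin{equation}
\max_i(-\Delta_i^0)\le K\min_ju_j^0,\qquad \epsilon\le\frac{1-\alpha}{4(1+K)}.
\label{gain}
\end{equation}
A simultaneous start allows $K=0$. If all $u_j^0\ge\eta>0$, then $K=\tau/\eta$ covers the entire cascading region of every graph. Set $r=2\epsilon(1+K)\le(1-\alpha)/2$ and $\ell_n=K(2\alpha-1)^n\min_ju_j^0$. We claim that, whether or not $g$ is one-sided, while speeds stay below $2$,
\begin{equation}
-\Delta_i^n\le\frac{u_i^n}{1-r}+\ell_n,\qquad
u_i^{n+1}\ge(1-r)u_i^n\ge0,\qquad
y_i^n\ge(1-\alpha-2r)u_i^n-\alpha\ell_n .
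\label{inv}
\end{equation}

The first inequality holds at $n=0$. Assume it at round $n$, and assume the second at earlier rounds. Since $2\alpha-1\le1-r$, we have $\ell_n\le Ku_i^n$. By Eq.~(\ref{u}), the detuning decreases by at most $\frac43\epsilon(\tau+\frac43+K)u_i^n\le ru_i^n$, and an excitation cannot decrease it. This is the second inequality. It gives $(1-r)u_i^n\le c_i^n\le u_i^{n+1}/(1-r)$, and the third follows because $1-r-\alpha/(1-r)\ge1-\alpha-2r\ge0$. Finally, Eq.~(\ref{pair}) gives $-\Delta_i^{n+1}\le c_i^n+\ell_{n+1}$, unless $i$ is excited and $\Delta_i^{n+1}=\tau$. Either way the induction closes.

We can now treat the whole network.

\emph{Result 1. Let $g$ be one-sided, let the initial speeds lie in $[1,2)$, and assume Eq.~(\ref{gain}). Then on every graph the speeds remain in $[1,2)$, $E_n\le3E_0$ for all $n$, and $E_n\to0$. If also $g(\phi)\le-\gamma(\phi-\tau)$ on $[\tau,B)$ for some $\gamma>0$, and $g=0$ on $[B,1]$, then}
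\begin{equation}
U_n+\frac{S_n}{A}\le CE_0\,e^{-n/(CA)},\qquad A=6D+\frac1{\gamma\epsilon},
\label{rate}
\end{equation}
\emph{where $C$ depends only on $\tau$.}

For a one-sided curve, $u_i^{n+1}\le c_i^n$ always, and $c_i^n\le u_i^n$ unless $i$ is excited in round $n$. An excitation in round $n+1$ at phase $\phi$ advances the firing by $(1-\phi)/\omega_i=w_i^n-y_i^n$. By Eq.~(\ref{g}) it raises the detuning by at most $\epsilon$ times this amount. In all cases, then, $c_i^{n+1}-c_i^n\le\epsilon(w_i^n-y_i^n)$. With Eq.~(\ref{lag}) and $\epsilon\le\alpha$, this gives a maximum principle:
\begin{equation}
y_i^{n+1}\le(1-\alpha)y_i^n+\alpha W_n .
\label{max}
\end{equation}
Hence $W_n$ is nonincreasing. So is $M_n$, because $c_i$ can increase only through excitation, and an oscillator excited in round $n+1$ has
\begin{equation}
c_i^{n+1}=y_i^{n+1}-\alpha\tau\le W_n-\alpha\tau\le M_n .
\label{exc}
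\end{equation}
Thus $0\le u_i^n\le U_0$, and all the preceding statements persist for every $n$. The largest time difference between neighbors is $\max_i\Delta_i^n\le W_0/\alpha\le(1+1/\alpha)E_0$, so $E_n\le3E_0$.

Let $W$ and $M$ be the limits of $W_n$ and $M_n$. Both are nonnegative, since $c_i^n\ge0$ and $\max_i\Delta_i^n\ge0$. Fix $m$, and let $i$ attain $W_{n+m}$. For $n\le k<n+m$, Eq.~(\ref{max}) gives
\[
W_n-y_i^k\le(1-\alpha)^{-m}(W_n-W_{n+m}),
\]
which tends to zero as $n\to\infty$. Since $S_n\le D\tau$, Eq.~(\ref{budget}) yields $mW\le D\tau+mM$. As $m$ is arbitrary, $W\le M$.

By Eq.~(\ref{exc}), an oscillator excited in a sufficiently late round has $c_i\le M-\alpha\tau/2$ ever after. An oscillator $i$ that attains $M_n$ infinitely often is therefore eventually never excited, and its $c_i^n$ and $u_i^n$ decrease to $M$. Its frequency corrections tend to zero, while its reception phases lie in a compact subset of $[0,B)$. Because $g$ is continuous and negative beyond $\tau$, these phases have $\limsup\phi\le\tau$, and so $\liminf\Delta_i^n\ge\tau M$. Thus
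\[
M\ge W\ge\liminf y_i^n\ge(1+\alpha\tau)M .
\]
This forces $M=W=0$, and hence $E_n\to0$.

For the rate, the additional hypotheses make every $u_i^n$ nonincreasing, with $u_i^k-u_i^{k+1}\ge\gamma\epsilon(\tau u_i^k-\Delta_i^k)$. Summing this over $m$ rounds and using Eqs.~(\ref{y}) and (\ref{budget}) gives
\begin{equation}
(1+\alpha\tau)U_{n+m}\le U_n+\frac1m\Big(S_n+\frac{U_n}{\gamma\epsilon}\Big).
\label{Udec}
\end{equation}
To control the spread, let $o$ have the largest advance in round $n$, and put $H=h_o^n-\alpha\sum_{k\ge n}\ell_k$. By Eq.~(\ref{inv}), $h_o$ never again falls below $H$. For $i\ne o$, apply Eq.~(\ref{h}) with a neighbor closer to $o$. Induction on $k$ gives
\[
H-h_i^{n+k}\le S_n\,2^{d(i,o)}(1-\alpha/2)^k .
\]
At $k=6D$ the right side is at most $S_n/2$, so
\begin{equation}
S_{n+6D}\le\tfrac12S_n+6DU_n+\alpha\sum_{k\ge n}\ell_k .
\label{Sdec}
\end{equation}
The last term is at most $KU_n/(2-2\alpha)\le U_n/\epsilon$, and $\gamma\le1$. Hence $S_{n+6D}\le\frac12S_n+AU_n$.

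Let $V_n=\max\{U_n,S_n/(4A)\}$, and let $m$ be the least multiple of $6D$ exceeding $10A/(\alpha\tau)$. Iteration gives $S_{n+m}/(4A)\le\frac58V_n$. Together with Eq.~(\ref{Udec}),
\[
V_{n+m}\le\frac{1+\alpha\tau/2}{1+\alpha\tau}\,V_n .
\]
Also $V_0\le E_0$, and $S_{n+k}\le S_n+kU_n$ because the smallest advance never decreases. This proves Eq.~(\ref{rate}) and Result 1.

For fixed $\gamma$, neither term in $A$ can be dropped. By Eq.~(\ref{inv}), a simultaneous start has $U_n\ge(1-2\epsilon)^nU_0$. If instead all speeds are $1$ and firing times increase by $\delta$ per hop away from some edge, then $0\le w_i^n\le\alpha\delta$, and halving the spread takes order $D$ rounds. The dependence of the gain on $K$ is also needed. Under the hypotheses on $g$ in Eq.~(\ref{rate}), an oscillator with $u_i^0<-\gamma\epsilon\Delta_i^0$ falls below unit speed in one round and never recovers.

This raises the question of why early pulses should be ignored at all. A pulse heard before phase $\tau$ suggests that the listener is slow, and the obvious response is to speed up. We now show that this response makes every network of large diameter an amplifier.

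\emph{Result 2. For each $\gamma>0$ there is $\epsilon_1=\epsilon_1(\alpha,\gamma)>0$ with the following property. Let $\epsilon\le\epsilon_1$, $0<\delta\le\rho\le\tau/2$ and $\zeta=(1-\alpha)\delta/48$. Suppose that $g(\phi)\ge\gamma(\tau-\phi)$ whenever $\zeta\le\tau-\phi\le2\rho$. On any graph, start simultaneously with $u_o^0=\delta$ at any one oscillator $o$ and $u_i^0=0$ elsewhere. Then either $E_n>\rho$ for some $n$, or}
\begin{equation}
\sup_nU_n\ge\frac{\gamma(1-\alpha)}{288}\,\delta\,e^{\gamma\epsilon D/128}.
\label{amp}
\end{equation}
\emph{In particular, some $E_n$ exceeds $\rho$ whenever the right side does.}

The idea is to compare two speeds. Phase resetting carries a disturbance about $\alpha$ hops per round, while frequency adjustment makes a time-discounted average of the disturbance appear to travel faster. A nonnegative disturbance can do both only by growing. A similar conflict underlies Whitham's instability criterion for wave hierarchies \cite{Whitham}. Our version uses only inequalities that hold for every choice of firing trees.

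We may assume $\gamma\le1$. Put
\[
\sigma=3\epsilon,\quad z=1+\sigma,\quad s=\frac\sigma\alpha,\quad a=\frac{1-\alpha}4,\quad\beta=\frac\gamma{16},\quad v=\frac{\alpha}{1-\beta/4}.
\]
Since $v>\alpha$, we can fix $\theta>0$ with $1-\alpha+\alpha e^\theta<e^{\theta v}$. Choose $\epsilon_1\le(1-\alpha)/8$ so that for all $\epsilon\le\epsilon_1$,
\begin{equation}
1-\alpha+\sigma+\alpha e^\theta\le(1-\sigma)e^{\theta v},\qquad
z^{1/v}\ge1+\Big(1-\frac\beta3\Big)s,\qquad
0<\chi:=\frac{\sigma}{1-ze^{-\theta v}}\le\frac{\gamma a}{36}.
\label{small}
\end{equation}
Take $t_i^0=0$, and suppose $E_n\le\rho$ for all $n$. Then no oscillator is excited, so $w=y$. Eq.~(\ref{inv}) applies with $K=0$ and $r=2\epsilon$, giving $w_i^n\ge2au_i^n\ge0$.

First, we bound how fast the disturbance travels. Eq.~(\ref{u}) gives $u_i^{n+1}-u_i^n\le\kappa_i^nw_i^n/\alpha\le\sigma w_i^n$, and therefore $c_i^{n+1}-c_i^n\le\sigma(w_i^n+w_i^{n+1})$. By Eq.~(\ref{lag}),
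\[
(1-\sigma)w_i^{n+1}\le(1-\alpha+\sigma)w_i^n+\alpha\max_{j\sim i}w_j^n .
\]
Initially $w_o^0\le\delta$ and $w_i^0=0$ elsewhere. Induction with Eq.~(\ref{small}) yields
\begin{equation}
w_i^n\le\delta\,e^{-\theta(d(i,o)-vn)}.
\label{cone}
\end{equation}
For $i\ne o$ the same bound holds for $u_i^n\le\sigma\sum_{l<n}w_i^l$, because $\sigma<e^{\theta v}-1$.

Label the vertices of a shortest path from $o$ by $k=0,1,\dots$. For a sequence $\xi^n$, define the discounted sum
\[
\langle\xi\rangle_k=\sigma\sum_{n\ge0}z^{k/v-n}\xi^n .
\]
Splitting the sum at $n=k/v$ shows that
\begin{equation}
0\le\xi^n\le\min\{L,\ \delta e^{-\theta(k-vn)}\}\ \text{ for all }n
\quad\Longrightarrow\quad\langle\xi\rangle_k\le2L+\chi\delta .
\label{split}
\end{equation}
Let $Z_k=\langle w_k\rangle_k$ and $\Pi_k=\langle\min\{w_k,\zeta\}\rangle_k$. These are finite since $w\le2\rho$. Eq.~(\ref{split}) gives $\Pi_k\le a\delta/3$, while $w_o^n\ge2a\delta(1-\sigma)^n$ gives $Z_0\ge a\delta$.

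Next, we bound the effect of speeding up. Drop the indices, and write $x=\Delta-\tau u$ and $x_+=\max\{x,0\}$. Since $c\le u+\kappa x_+$ and $\alpha+\kappa\le1$, we have $w\le x_++2u$. If $x\ge\zeta$, then $\tau-\phi=\omega x\in[\zeta,2\rho]$, so $\kappa\ge\gamma\epsilon/2$. Using Eq.~(\ref{u}) in this case and Eq.~(\ref{inv}) otherwise,
\[
u^{n+1}\ge(1-2\epsilon)u^n+\frac{\gamma\epsilon}2(x^n-\zeta)_+\ge(1-\sigma)u^n+\frac{\gamma\epsilon}2(w^n-\zeta)_+ .
\]
Taking discounted sums, and noting that $c^n\ge\frac34u^n$, we obtain
\begin{equation}
\langle u_k\rangle_k\ge\frac\gamma{12}(Z_k-\Pi_k),\qquad\langle c_k\rangle_k\ge\beta(Z_k-\Pi_k).
\label{charge}
\end{equation}

Whichever neighbor oscillator $k\ge1$ actually hears first, $w_k^n\ge\alpha(h_{k-1}^n-h_k^n)+c_k^n$. Since $h^0=0$, we have $\langle h_j\rangle_k=\langle w_j\rangle_k/\sigma$ for every $j$. Hence
\[
[1+(1-\beta)s]\,Z_k\ge z^{1/v}Z_{k-1}-\beta s\,\Pi_k .
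\]
If $Z_{k-1}\ge a\delta$, then $\Pi_k\le Z_{k-1}/3$, and Eq.~(\ref{small}) gives
\[
\frac{Z_k}{Z_{k-1}}\ge\frac{1+(1-2\beta/3)s}{1+(1-\beta)s}\ge1+\frac{\beta s}6\ge1+\frac{\gamma\epsilon}{32}.
\]
By induction $Z_k\ge a\delta e^{\gamma\epsilon k/64}$. Applying Eq.~(\ref{split}) to $u_k$, and then Eq.~(\ref{charge}),
\[
2\sup_nU_n+\frac{\gamma}{36}Z_k\ge\langle u_k\rangle_k\ge\frac\gamma{18}Z_k .
\]
Some vertex lies at distance $k\ge D/2$ from $o$, and Eq.~(\ref{amp}) follows.

The scale $\epsilon\sim1/D$ in this bound is the right one.

\emph{Result 3. There is $b=b(\alpha,\tau)>0$ with the following property. If $g$ is differentiable at $\tau$, with $g'(\tau)=-\gamma<0$ and $\gamma\epsilon D\le b$, then for all sufficiently small $E_0$ we have $U_n\le3E_0$ for all $n$, and $E_n\to0$ exponentially. The initial detunings may have either sign.}

Near synchrony no oscillator is excited, so $h^{n+1}=P(h^n)+c^n$, where $P(h)_i=(1-\alpha)h_i+\alpha\max_{j\sim i}h_j$. Under $P$ alone the spread never increases, and Eq.~(\ref{pair}) with $c=0$ gives $-\Delta_i^n\le(2\alpha-1)^nS_0$. The proof of Eq.~(\ref{Sdec}) applies with this bound as $\ell_n$. It shows that $p=6D+n_1$ iterations of $P$ multiply the spread by at most $\frac34$, where $n_1$ depends only on $\alpha$. Since $P$ is nonexpansive in the maximum norm, detunings bounded by $\bar U$ give
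\begin{equation}
S_{n+p}\le\tfrac34S_n+2p\bar U,\qquad|h_i^n-h_i^0|\le S_0+n\bar U .
\label{P}
\end{equation}

Replacing $\kappa_i^n$ by $\gamma\epsilon$ and $\lambda$ by $(1-\alpha)\tau$ changes the round map by $o(E_n)$. The resulting map is Lipschitz and positively homogeneous, and it satisfies
\[
u_i^n-u_i^0=\frac{\gamma\epsilon}\alpha\Big[h_i^n-h_i^0-\sum_{k<n}(c_i^k+\alpha\tau u_i^k)\Big].
\]
Take $J=\lceil64/(\alpha\tau)\rceil$, $m=Jp$, $\mu=\gamma\epsilon m/\alpha$ and $\bar U=\max_{n\le m}U_n$. Note that $\mu$ is small when $b$ is. Let $Q_n=\max\{U_n,S_n/(32p)\}$ and normalize $Q_0=1$, so that $S_0\le m\alpha\tau/2$. For $n\le m$ we get $|u_i^n-u_i^0|\le\mu(1+3\bar U)$. For small $\mu$ it follows that $\bar U\le2$, and that $u_i^k$ and $c_i^k$ equal $u_i^0+O(\mu)$ for $k<m$. Therefore
\[
U_m\le1-\mu(1+\alpha\tau)+\mu\Big(1+\frac{\alpha\tau}2\Big)+O(\mu^2)<1,\qquad
\frac{S_m}{32p}\le\Big(\frac34\Big)^J+\frac12<1 .
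\]
Thus $m$ rounds contract $Q$ by a fixed factor less than one. The contraction survives the $o(Q_0)$ error when $Q_0$ is small, and $Q_0\le E_0$. This proves Result 3.

For such a curve, Result 2 applies with $\gamma/2$ in place of $\gamma$ and a small $\rho$. Its first alternative can be removed when the graph and gain are fixed and $\delta$ is small enough: if Eq.~(\ref{amp}) failed, Eq.~(\ref{P}) would keep $E_n=O(\delta)$, and so below $\rho$. At small gain, then, the amplification of an infinitesimal detuning is at most $3$ when $\epsilon D$ is small, and grows at least exponentially with $\epsilon D$.

Finally, ignoring early pulses has a cost. Suppose $g$ vanishes on an interval ending at $\tau$. For small $\delta>0$, choose any firing times with $0<\max_i|\Delta_i^0|\le\tau\delta/2$, and set $u_i^0=-\delta-\alpha\Delta_i^0$. Then $\Delta_i^0-\tau u_i^0$ is small and positive, so no speed changes, and every $y_i^0$ equals $-\delta$. The pattern repeats forever. On every graph, synchrony is thus a limit of unsynchronized phase-locked states whose speeds lie just below $1$.

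This cost cannot be avoided by any curve in our class that is monotone near $\tau$. Call $g$ \emph{scalable} if for every $\rho>0$ there are $\delta,\epsilon_0>0$ such that, on every graph and for every $\epsilon\le\epsilon_0$, each simultaneous start with $0\le u_i^0\le\delta$ has $E_n\le\rho$ for all $n$. A curve that is monotone near $\tau$ is either zero or positive just to the left of $\tau$. In the first case it is scalable by Result 1, since errors of at most $3\delta$ never probe it further to the left. In the second case, fix a small $\rho$. For every $\delta\le\rho$, continuity supplies the $\gamma>0$ required by Result 2, and a small gain on a graph of large diameter violates scalability. Hence \emph{such a curve is scalable if and only if it vanishes on an interval ending at $\tau$}, and then synchrony does not attract a full neighborhood.

Thus, for a one-sided response obeying Eq.~(\ref{g}), the limit $\epsilon\to0$ can be replaced by the explicit condition of Eq.~(\ref{gain}), in which the size and shape of the network play no part. A response that crosses zero with nonzero slope instead needs time scales separated by a factor of order $D$ to avoid amplification. Result 2 concerns the size of the excursion; we have not determined whether the network eventually synchronizes afterwards. Directed graphs and unequal delays, which the pair inequality does not cover, also remain open.

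\end{document}
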